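\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\ts}{\theta^\star}
\newcommand{\hth}{\hat\theta}

\title{Short Proofs of Limited-Adaptivity Regret Bounds\\ for Multinomial Logistic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multinomial logistic bandits model decisions that have several possible outcomes. Midigeshi, Goyal and Sinha stated two $\tilde O(\sqrt T)$ regret bounds for this model under limited adaptivity, with leading terms free of the non-linearity parameter $\kappa$. One is for $O(\log\log T)$ batches with stochastic contexts, and the other is for rare switching with adversarial contexts. We give short, self-contained proofs of both bounds, with better dependence on the number of outcomes. The batched proof needs no distributional optimal design, arm elimination or matrix concentration. Its core is a scalar recursion for one fixed arm set. It uses a simpler algorithm, and some change is unavoidable: a four-arm example shows that the original batched algorithm violates its stated bound. The rarely-switching bound is proved for the original algorithm.
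\end{abstract}

\section{Introduction}

In a contextual bandit, a learner repeatedly picks an arm from a changing set and tries to earn as much as the best arms would. In the multinomial logistic model, an arm in $\R^d$ produces one of $K+1$ outcomes, each with a known reward. The curvature of this model is measured by a parameter $\kappa$, which can be exponential in the norm bound $S$ of the hidden parameter. A useful regret bound therefore keeps $\kappa$ out of its leading term.

When policies are costly to update, one also wants \emph{limited adaptivity}. \citet{MGS}, henceforth MGS, state two results of this kind. Let $R$ bound the norm of the reward vector. Their Theorem~3.1 gives the batched algorithm \texttt{B-MNL-CB}, which uses $O(\log\log T)$ predetermined batches, the regret bound
\begin{equation}\label{eq:mgs}
\tilde O\Big(RS^{5/4}K^{5/2}d\sqrt T+RS^{5/2}K^2d^2\kappa^{1/2}T^{1/4}\max\{e^{3S}K^{3/2}S^{-1},\kappa^{1/2}d\}\Big).
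\end{equation}
Their Theorem~4.1 gives the rarely-switching algorithm \texttt{RS-MNL} a bound with leading term $\tilde O(RS^{5/4}K^{3/2}d\sqrt T)$. The first argument has eighteen supporting lemmas and rests on the theorem of \citet{Ruan} on learning distributional optimal designs. The second has fourteen more. Our aim is to obtain both guarantees by elementary means.

\subsection{Contributions}
\begin{itemize}
\item We prove that $O(\log\log T)$ predetermined batches suffice for regret
\[
\tilde O\big(RKd\sqrt T+R(\kappa K^2d^3+S^2Kd^2)T^{1/4}\big)
\]
(Theorem~\ref{thm:batch}). The assumptions are those of MGS, and each term is at most its counterpart in \eqref{eq:mgs}. The proof is one induction and five short lemmas. The only probabilistic bounds it uses are the inequalities of Markov and Ville.
\item Our batched algorithm differs from \texttt{B-MNL-CB}, and it has to. Proposition~\ref{prop:false} shows that \eqref{eq:mgs} is false for \texttt{B-MNL-CB} itself.
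\item We prove the bound for \texttt{RS-MNL} from three elementary lemmas, saving a factor $\sqrt K$ in the leading term (Theorem~\ref{thm:rs}).
\end{itemize}

\subsection{Related works}
The model is due to \citet{Amani}. \citet{ZS} removed $\kappa$ from the leading term, and \texttt{RS-MNL} uses their two-part bonus. Determinant doubling and the determinant potential are taken from \citet{APS}. For batched linear bandits with stochastic contexts, \citet{Ruan} and \citet{ZJZ} learn an exploration policy from sampled arm sets. \citet{Sawarni} carry this approach to generalized linear models, and MGS build on their work. \citet{YuOh} avoid optimal designs by letting the action rule change within a batch, which the setting here does not allow.

Our batched proof follows a different line. The induction over batches is that of \textsc{Falcon} \citep{SX}, which descends from \citet{Agarwal} and was extended to linear action sets by \citet{XZ}. The policy is a matrix-valued form of the log-determinant barrier of \citet{Foster}. The closest work is \citet{QZ}, who also analyze such policies one context at a time. For generalized linear rewards their complexity bound is proportional to $\kappa^2d$, so $\kappa$ enters the leading term. We remove it by building the estimated curvature into the barrier, and by exploiting only on arm sets that passed a test \emph{one batch earlier}. The test itself is the warm-up criterion of \citet{Sawarni}. Our concentration lemma is the standard likelihood-ratio argument \citep[see][]{TZ}. That G-optimal sampling can be inefficient in logistic models is known \citep[see][]{Jun}, and our counterexample exploits this.

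\section{Preliminaries}

\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|v\|_M^2=v^\top Mv$. A vector $\theta\in\R^{Kd}$ is also read as a $K\times d$ matrix, so that $\theta x\in\R^K$ and $\|\theta\|^2_{A\otimes xx^\top}=\|\theta x\|_A^2$. For $V=\lambda I+\sum_sx_sx_s^\top$, Cauchy--Schwarz applied to each row gives
\begin{equation}\label{eq:cs}
\|\theta x\|^2\le\Big(\lambda\|\theta\|^2+\sum_s\|\theta x_s\|^2\Big)\|x\|^2_{V^{-1}}.
\end{equation}
The symbol $O$ hides absolute constants, and $\tilde O$ also hides polylogarithmic factors. All maximizers are chosen measurably.

\medskip\noindent
\textbf{Multinomial Logistic Bandits:} In round $t\le T$ the learner sees a compact subset $\X_t$ of the unit ball of $\R^d$ and plays $x_t\in\X_t$. It observes $y_t=i\in\{0,\dots,K\}$ with probability $z_i(x_t,\ts)$, where
\[
z_i(x,\theta)=e^{(\theta x)_i-\psi(\theta x)},\qquad (\theta x)_0=0,\qquad \psi(a)=\log\Big(1+\sum_{i=1}^Ke^{a_i}\Big).
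\]
The hidden parameter $\ts$ lies in $\Theta=\{\theta:\|\theta\|\le S\}$. Outcome $0$ pays nothing, and the others pay according to a known vector $\rho\in\R_{\ge0}^K$ with $\|\rho\|\le R$. With $z=(z_1,\dots,z_K)^\top$, the mean reward is $f(x,\theta)=\rho^\top z(x,\theta)\in[0,R]$. Let $r_t=\max_{x\in\X_t}f(x,\ts)-f(x_t,\ts)$, and let $\E_t$ denote expectation given the first $t-1$ rounds. There are two settings.
\begin{enumerate}
\item \emph{Stochastic contexts.} The $\X_t$ are independent draws from an unknown law $\mathcal D$. The batches are fixed in advance, and one policy (a map from arm sets to distributions on them) is used throughout each batch. The regret is $R_T=\sum_t\E_tr_t$. A bound with failure probability $1/T$ also bounds $\E\sum_tr_t$, up to an additive $R$.
\item \emph{Adversarial contexts.} The $\X_t$ are arbitrary, update times may depend on the data, and $R_T=\sum_tr_t$.
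\end{enumerate}
Like MGS, we take $S\ge1$. We fix $T\ge4$ and $\delta\in(0,1)$, and put
\[
L=\log(3ST/\delta),\qquad\Gamma=3KdL,\qquad \loss_t(\theta)=-\sum_{s<t}\log z_{y_s}(x_s,\theta).
\]

\noindent
\textbf{The Non-Linearity Parameter $\kappa$:} Let $A(x,\theta)=\nabla^2\psi(\theta x)=\operatorname{diag}(z)-zz^\top$. The number $\kappa\ge1$ satisfies $A(x,\theta)\succeq I/\kappa$ for all feasible arms $x$ and all $\theta\in\Theta$. It is known to the learner, as in both algorithms of MGS.

\medskip\noindent
\textbf{Bhattacharyya distance:} We measure estimation error by
\begin{equation}\label{eq:b}
b(x,\theta)=-\log\sum_{i=0}^K\sqrt{z_i(x,\theta)z_i(x,\ts)}
=\frac{\psi(\theta x)+\psi(\ts x)}2-\psi\Big(\frac{\theta x+\ts x}2\Big).
\end{equation}
The equality follows by substituting the formula for $z_i$, and is classical \citep[see][]{NB}. Maximum likelihood controls the first expression (Lemma~\ref{lem:mle}). The second is a second difference of $\psi$, hence a quadratic form in $A$ (Lemma~\ref{lem:soft}).

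\section{Batched Multinomial Contextual Bandit Algorithm: \texttt{B-MNL-LD}}

\begin{algorithm}[ht]
\caption{\texttt{B-MNL-LD} (batched, with a log-determinant policy)}\label{alg:batch}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\rho,R,S,\kappa,T,\delta$
\FOR{batches $j=1,2,\dots$, until $T$ rounds have been played}
\STATE Let $t$ be the next round. Compute $\hth_j\in\argmin_{\theta\in\Theta}\loss_t(\theta)$ and $U_j=I+\sum_{s<t}x_sx_s^\top$.
\STATE For $n_j$ rounds, observe the arm set $\X$ and play $x\sim\pi_j(\X)$, defined in \eqref{eq:policy}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We describe Algorithm~\ref{alg:batch}, state its guarantee and outline the proof. The batch lengths are
\[
n_1=n_2=\lceil T^{1/2}\rceil,\qquad n_3=\lceil T^{3/4}\rceil,\qquad n_j=\lceil T^{1-2^{2-j}}\rceil\quad(j\ge4).
\]
Up to rounding, this is the schedule of MGS with its first two lengths each used twice. Since $n_j\ge T/2$ once $j\ge2+\log_2\log_2T$, there are $M\le\lceil\log_2\log_2T\rceil+3$ batches. Comparing exponents gives
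\begin{equation}\label{eq:grid}
n_j\le2\sqrt{Tn_{j-1}}\quad\text{and}\quad n_j\le2T^{1/4}n_{j-2}\qquad(j\ge3).
\end{equation}

\subsection{Certified Arm Sets}
Let $\Lambda=64(S^2+2\kappa\Gamma)$. An arm set $\X$ is \emph{certified in batch $j$} if $j\ge3$ and
\[
\Lambda\|x\|^2_{U_{j-1}^{-1}}\le1\quad\text{for all }x\in\X.
\]
The test uses $U_{j-1}$ so that both $\hth_{j-1}$ and $\hth_j$ are accurate on $\X$. The weight given to exploitation is
\[
w_j(\X)=\begin{cases}\eta_j:=\sqrt{n_{j-1}/L}\,/(20R)&\text{if $\X$ is certified in batch $j$,}\\0&\text{otherwise.}\end{cases}
\]
A certified set stays certified, so $w_j(\X)$ is nondecreasing in $j$.

\subsection{Policy calculation}
Let $F_j(x)$ be the block-diagonal matrix with blocks $xx^\top$ and $A(x,\hth_j)\otimes xx^\top$. Its size is $D=(K+1)d$. The policy solves a concave problem over distributions $p$ on $\X$:
\begin{equation}\label{eq:policy}
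\pi_j(\X)\in\argmax_{p}\Big\{w_j(\X)\,\E_{x\sim p}f(x,\hth_j)+\log\det\E_{x\sim p}F_j(x)\Big\}.
\end{equation}
Determinants and inverses of these matrices are taken on $(\operatorname{span}\X)^{K+1}$, so the maximum is finite.

\begin{remark}
The design \eqref{eq:policy} involves only the arm set in hand. No design is learned from samples of $\mathcal D$, and the matrices $F_j(x)$ are never split into vectors.
\end{remark}

\begin{theorem}[Regret of \texttt{B-MNL-LD}]\label{thm:batch}
With probability at least $1-\delta$, Algorithm~\ref{alg:batch} has regret
\[
R_T=\tilde O\big(RKd\sqrt T+R(\kappa K^2d^3+S^2Kd^2)T^{1/4}\big).
\]
In particular, it satisfies \eqref{eq:mgs}.
\end{theorem}

\noindent\textbf{Proof Sketch:} Fix an arm set. Optimality in \eqref{eq:policy} bounds the leverage of each arm by $D$ plus a multiple of its estimated gap. On a certified set, small leverage in one batch gives small estimation error in the next, with no factor $\kappa$. These two facts form a contracting recursion, which yields regret $\tilde O(RD/\sqrt{n_{j-1}})$ per round. Uncertified sets have so far received pure exploration, so their probability decays like $1/n_{j-2}$. Summing with \eqref{eq:grid} gives the two terms. The full proof is in Appendix~\ref{app:batch}.

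\medskip
The next result explains why we do not analyze \texttt{B-MNL-CB}. That algorithm samples from the G-optimal design of the arm set for $\lfloor T^{1/2}\rfloor$ rounds, and then uses one policy for $\lfloor T^{3/4}\rfloor$ rounds.

\begin{proposition}\label{prop:false}
Consider any algorithm that begins in this way. Let $s\ge1$, $K=R=1$, $d=2$, $S=2s$ and $T=\lceil e^{28s}\rceil$. On some instance with four fixed arms, $R_T\ge e^{s/2}\sqrt T/80$ with probability at least $1/4$. For these parameters, \eqref{eq:mgs} is at most $\operatorname{poly}(s)\sqrt T$.
\end{proposition}

The proof is in Appendix~\ref{app:false}. The corresponding gap in MGS is in their Lemma~A.13. It compares the data of batch $\beta$ with the design $\pi_\beta$, although that batch was sampled from $\pi_{\beta-1}$.

\section{Rarely Switching Multinomial Contextual Bandit Algorithm: \texttt{RS-MNL}}

We recall \texttt{RS-MNL} in the form analyzed in Appendix~B of MGS. That analysis treats the estimate as an element of $\Theta$, so we minimize over $\Theta$. Remark~\ref{rem:conv} covers the slightly different conventions of their pseudocode. For an absolute constant $C\ge9$, let
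\[
\lambda=KdS^{-1/2}\log(T/\delta),\qquad\gamma=CS^{5/4}\sqrt{Kd\log(T/\delta)},\qquad V_t=\lambda I+\sum_{s<t}x_sx_s^\top.
\]

\subsection{Switching Criterion and Policy Update}
Let $\tau$ be the latest switching round, initially $1$. The algorithm keeps $\hth_\tau=\argmin_{\theta\in\Theta}\{\loss_\tau(\theta)+\frac\lambda2\|\theta\|^2\}$ and
\[
H_t=\lambda I+\sum_{s<t}e^{-\sqrt6\,m_s}A(x_s,\hth_\tau)\otimes x_sx_s^\top,\qquad m_s=\min\big\{2\sqrt\kappa\,\gamma\|x_s\|_{V_{s+1}^{-1}},\,2S\big\}.
\]
If $\det H_t>2\det H_\tau$ at the start of round $t$, it sets $\tau=t$ and recomputes $\hth_\tau$ and $H_t$.

\subsection{Arm Selection}
The algorithm plays a maximizer over $\X_t$ of $f(x,\hth_\tau)+\epsilon_1(t,x)+\epsilon_2(t,x)$, where
\[
\epsilon_1(t,x)=\sqrt2\,\gamma\|H_t^{-1/2}(I\otimes x)A(x,\hth_\tau)\rho\|,\qquad
\epsilon_2(t,x)=6R\gamma^2\|(I\otimes x^\top)H_t^{-1/2}\|_{\rm op}^2.
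\]

\begin{remark}
MGS bound the number of switches separately, in their Lemma~B.14. Its telescoping product does not account for the recomputation of $H_t$, and we do not prove that lemma. Proposition~\ref{prop:switch} gives a small modification that has the same regret bound and $O(Kd\log T)$ switches.
\end{remark}

\begin{theorem}[Regret of \texttt{RS-MNL}]\label{thm:rs}
With probability at least $1-\delta$, \texttt{RS-MNL} has regret
\[
R_T=\tilde O\big(RS^{5/4}Kd\sqrt T+R\kappa S^{5/2}Kd^2\big).
\]
\end{theorem}

\noindent\textbf{Proof Sketch:} Identity \eqref{eq:b} turns the likelihood bound into a confidence ellipsoid, which gives optimism. In all but $\tilde O(\kappa\gamma^2d)$ rounds, the logits of the played arm are accurate to within $1$, under the current estimate and under all later ones. On those rounds every estimated Hessian is within a constant factor of the true one, so a single potential argument applies. The full proof is in Appendix~\ref{app:rs}.

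\section{Conclusions and Future Work}
Both guarantees follow from one likelihood bound and constant-factor comparisons of Hessians. In the batched setting, a design for each separate arm set suffices. We do not know whether the dependence on $K$ in either bound is the best possible under limited adaptivity.

\appendix

\section{Batched Multinomial Contextual Bandit Algorithm: \texttt{B-MNL-LD}}\label{app:batch}

\subsection{Notations}
We hold a run of the algorithm fixed, and write $\E_\X$ and $\mathbb P_\X$ for averages over a fresh $\X\sim\mathcal D$. The weight $w_j$ and the following quantities depend on $\X$, which we suppress.
\begin{enumerate}
\item $\pi_j[g]=\E_{x\sim\pi_j(\X)}\,g(x)$, for a function $g$ on $\X$.
\item $r(x)=\max_{x'\in\X}f(x',\ts)-f(x,\ts)$, the gap of $x$.
\item $e_j(x)=|f(x,\hth_j)-f(x,\ts)|$, the estimation error at $x$.
\item $\ell_j(x)=\tr\big(\pi_j[F_j]^{-1}F_j(x)\big)$, the leverage of $x$.
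\item $h_j=\pi_{j-1}\big[1-e^{-b(\cdot,\hth_j)}\big]$, the error of $\hth_j$ under the preceding policy.
\end{enumerate}
Here is Theorem~\ref{thm:batch} with explicit constants.

\begin{theorem}\label{thm:batchfull}
With probability at least $1-\delta$,
\[
R_T\le MRD\big(320\sqrt{LT}+8\Lambda dL\,T^{1/4}\big).
\]
\end{theorem}

\begin{proof}
With probability at least $1-\delta$, both parts of Lemma~\ref{lem:mle} and the conclusion of Lemma~\ref{lem:rare} hold. Assume that they do. Fix $\X$ and define
\[
Q_1=Q_2=D,\qquad Q_j=D+\tfrac12Q_{j-1}+128R^2\eta_j^2h_j\quad(j\ge3).
\]
We claim that for every batch $j$,
\begin{equation}\label{eq:inv}
\ell_j(x)+\tfrac12w_j\pi_j[r]\le2w_jr(x)+Q_j\qquad\text{for all }x\in\X.
\end{equation}
If $w_j=0$, Lemma~\ref{lem:design} gives $\ell_j(x)\le D\le Q_j$. This covers $j\le2$. Otherwise $\X$ is certified and $w_j=\eta_j\ge w_{j-1}$. Lemma~\ref{lem:error} with the AM--GM inequality, followed by \eqref{eq:inv} for $j-1$, gives
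\[
w_je_j(x)\le\tfrac14\ell_{j-1}(x)+64R^2\eta_j^2h_j\le\tfrac12w_jr(x)+\tfrac12(Q_j-D).
\]
Combining this with Lemma~\ref{lem:design},
\[
\ell_j(x)\le D+w_j\big(r(x)-\pi_j[r]+e_j(x)+\pi_j[e_j]\big)\le\tfrac32w_jr(x)-\tfrac12w_j\pi_j[r]+Q_j.
\]
This proves \eqref{eq:inv}. Taking $x$ to be the best arm shows that $\pi_j[r]\le2Q_j/\eta_j$ whenever $\X$ is certified.

Now average over $\X$. The loss of $\hth_j$ is at most that of $\ts$. Keeping only the rounds of batch $j-1$ in Lemma~\ref{lem:mle}(b) therefore gives $n_{j-1}\E_\X h_j\le\Gamma$. Hence $128R^2\eta_j^2\,\E_\X h_j\le D$, and $\E_\X Q_j\le4D$ by induction. An uncertified set costs at most $R$. By Lemma~\ref{lem:rare}, each round $t$ of a batch $j\ge3$ thus satisfies
\[
\E_tr_t=\E_\X\pi_j[r]\le160RD\sqrt{\frac L{n_{j-1}}}+\frac{4R\Lambda DdL}{n_{j-2}}.
\]
By \eqref{eq:grid}, the batch costs at most $RD(320\sqrt{LT}+8\Lambda dLT^{1/4})$. Each of the first two batches costs at most $2R\sqrt T$, which is smaller.
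\end{proof}

\subsection{Supporting Lemmas for Theorem~\ref{thm:batchfull}}

\begin{lemma}\label{lem:design}
For every $x\in\X$,
\[
\ell_j(x)\le D+w_j\big(\pi_j[f(\cdot,\hth_j)]-f(x,\hth_j)\big)\qquad\text{and}\qquad F_j(x)\preceq\ell_j(x)\,\pi_j[F_j].
\]
\end{lemma}
\begin{proof}
Move $\pi_j(\X)$ toward the point mass at $x$. The derivative of the objective in \eqref{eq:policy} is $w_j(f(x,\hth_j)-\pi_j[f(\cdot,\hth_j)])+\ell_j(x)-(K+1)\dim\operatorname{span}\X$, and it cannot be positive. For the second claim, the positive semidefinite matrix $\pi_j[F_j]^{-1/2}F_j(x)\pi_j[F_j]^{-1/2}$ has largest eigenvalue at most its trace $\ell_j(x)$.
\end{proof}

\begin{lemma}\label{lem:error}
Suppose the conclusion of Lemma~\ref{lem:mle}(a) holds and $\X$ is certified in batch $j$. Then $e_j(x)\le8R\sqrt{\ell_{j-1}(x)h_j}$ for all $x\in\X$.
\end{lemma}
\begin{proof}
Let $i\in\{j-1,j\}$. Summing over the rounds before batch $i$, Lemmas~\ref{lem:soft}(b) and~\ref{lem:mle}(a) give $\sum_s\|(\hth_i-\ts)x_s\|^2\le8\kappa\Gamma$. By \eqref{eq:cs} and certification,
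\[
\|(\hth_i-\ts)x\|^2\le(4S^2+8\kappa\Gamma)\|x\|^2_{U_i^{-1}}\le\tfrac1{16}\qquad(x\in\X).
\]
So every $\theta$ on the segment $[\ts,\hth_j]$ has $\|(\theta-\hth_{j-1})x\|\le\frac12$ on $\X$. By Lemma~\ref{lem:soft}(a), $A(x,\theta)$ and $A(x,\hth_{j-1})$ are then within a factor $e$ of each other. Put $g(x)=\|(\hth_j-\ts)x\|^2_{A(x,\hth_{j-1})}$. Lemma~\ref{lem:soft}(b) now gives $e_j(x)^2\le eR^2g(x)$ and $g(x)\le8e\,b(x,\hth_j)$. The second block of the matrix inequality in Lemma~\ref{lem:design} gives $g(x)\le\ell_{j-1}(x)\pi_{j-1}[g]$. Together,
\[
e_j(x)^2\le8e^2R^2\,\ell_{j-1}(x)\,\pi_{j-1}[b(\cdot,\hth_j)].
\]
Finally, $b(\cdot,\hth_j)\le1/128$ on $\X$. Thus $b\le e^{1/128}(1-e^{-b})$ there, and $8e^{2+1/128}<64$.
\end{proof}

\begin{lemma}\label{lem:rare}
With probability at least $1-\delta/3$, every batch $j\ge3$ satisfies
\[
\mathbb P_\X(\X\text{ is not certified in batch }j)\le4\Lambda DdL/n_{j-2}.
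\]
\end{lemma}
\begin{proof}
Let $W_t=I+\sum_{s<t}x_sx_s^\top$ and $q_t=\|x_t\|^2_{W_t^{-1}}\in[0,1]$. Then $\det W_t/\det W_{t+1}=1/(1+q_t)\le1-q_t/2$. Hence $\exp(\frac12\sum_{s<t}\E_sq_s)/\det W_t$ is a supermartingale starting at $1$. By Markov's inequality, with probability at least $1-\delta/3$,
\[
\sum_{t\le T}\E_tq_t\le2d\log(1+T)+2\log(3/\delta)\le4dL.
\]
Suppose $\X$ is not certified in batch $j$. Then $w_{j-2}=0$, so $\ell_{j-2}\le D$ by Lemma~\ref{lem:design}. The first block of the matrix inequality in that lemma gives
\[
1<\Lambda\max_{x\in\X}\|x\|^2_{U_{j-1}^{-1}}\le\Lambda D\,\pi_{j-2}\big[\|\cdot\|^2_{U_{j-1}^{-1}}\big].
\]
For each round $t$ of batch $j-2$ we have $W_t\preceq U_{j-1}$. Averaging over $\X$ therefore bounds the probability by $\Lambda D\,\E_tq_t$. Now average over the $n_{j-2}$ such rounds.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:false}}\label{app:false}
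Let $v=(\frac12,-\frac12)$, and let the arm set always be $\{(1,0),(0,1),v,-v\}$. A G-optimal design minimizes $\max_x\|x\|^2_{\Sigma^{-1}}$, where $\Sigma$ is its second-moment matrix. This maximum is at least $\frac12\tr\Sigma^{-1}\ge2/\tr\Sigma\ge2$. Equality holds exactly for the uniform distribution on the first two arms, so the first batch samples only those.

Put $\varepsilon=e^{s/2}T^{-1/4}/4\le1$ and $\theta^\pm=(-s\pm\varepsilon,-s\mp\varepsilon)\in\Theta$. On the first two arms, the logits under $\theta^+$ and $\theta^-$ differ by $2\varepsilon$ and are at most $1-s$. Also $\psi''(a)\le e^a$. By Lemma~\ref{lem:soft}(b), the Bhattacharyya distance between the two laws of one round is at most $\varepsilon^2e^{1-s}/2$. This distance adds over independent rounds, so for the whole batch it is some $B\le e/32$. The total variation distance is then at most $\sqrt{1-e^{-2B}}<\frac12$.

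The second policy gives probability at most $\frac12$ to at least one of $v$ and $-v$. Hence for some sign $\sigma$, under $\theta^\sigma$ it does so to $\sigma v$ with probability at least $\frac14$. The arm $\sigma v$ has mean $1/(1+e^{-\varepsilon})\ge\frac12+\frac\varepsilon5$, and all other arms have mean at most $\frac12$. On this event,
\[
R_T\ge\lfloor T^{3/4}\rfloor\,\varepsilon/10\ge e^{s/2}\sqrt T/80.
\]
On the other hand, $\kappa=4e^{2s}$ is valid and $\log T=O(s)$. So \eqref{eq:mgs} is at most $\operatorname{poly}(s)(\sqrt T+e^{7s}T^{1/4})$, and $e^{7s}\le T^{1/4}$. \qed

\section{Rarely Switching Multinomial Contextual Bandit Algorithm: \texttt{RS-MNL}}\label{app:rs}

\subsection{Notations}
\begin{enumerate}
\item $\Delta_\tau=\hth_\tau-\ts$ and $J_t=A(x_t,\ts)\otimes x_tx_t^\top$.
\item $\G=\{t:m_t\le1\}$ and $\G'=\{t\in\G:\epsilon_2(t,x_t)\le R\}$.
\end{enumerate}
We may assume $S\le T$, since otherwise $R_T\le RT\le RS$ for any algorithm, even one that never switches. Then $L\le3\log(T/\delta)$ and $\log(1+T/\lambda)=O(\log T)$. The following form of Theorem~\ref{thm:rs} also implies the detailed bound in Theorem~B.1 of MGS.

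\begin{theorem}\label{thm:rsfull}
With probability at least $1-\delta$, $R_T=O\big(R\gamma\sqrt{KdT\log T}+R\kappa\gamma^2d\log T\big)$.
\end{theorem}
\begin{proof}
Assume the conclusion of Lemma~\ref{lem:mle}(a).

\emph{Step 1: optimism.} At a switch, $\loss_\tau(\hth_\tau)-\loss_\tau(\ts)\le\lambda S^2/2$. Therefore
\begin{equation}\label{eq:conf}
\lambda\|\Delta_\tau\|^2+8\sum_{s<\tau}b(x_s,\hth_\tau)\le6\lambda S^2+8\Gamma\le\gamma^2.
\end{equation}
Lemma~\ref{lem:soft}(b) and \eqref{eq:cs} give
\begin{equation}\label{eq:logit}
\|\Delta_\tau x\|\le\sqrt\kappa\,\gamma\|x\|_{V_\tau^{-1}},\qquad\text{and so}\qquad\|\Delta_\tau x_s\|\le m_s\quad(s<\tau).
\end{equation}
By Lemma~\ref{lem:soft}(a,b), $e^{-\sqrt6m_s}\|\Delta_\tau x_s\|^2_{A(x_s,\hth_\tau)}\le8b(x_s,\hth_\tau)$ for $s<\tau$. Thus \eqref{eq:conf} gives $\|\Delta_\tau\|_{H_\tau}\le\gamma$. When $x_t$ is chosen, $H_t\succeq H_\tau$ and $\det H_t\le2\det H_\tau$, so all eigenvalues of $H_\tau^{-1}H_t$ lie in $[1,2]$. Hence $\|\Delta_\tau\|_{H_t}\le\sqrt2\gamma$, which implies
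\begin{equation}\label{eq:bonus}
|\rho^\top A(x,\hth_\tau)\Delta_\tau x|\le\epsilon_1(t,x),\qquad3R\|\Delta_\tau x\|^2\le\epsilon_2(t,x).
\end{equation}
By Lemma~\ref{lem:soft}(c), $\epsilon_1+\epsilon_2$ bounds the estimation error of every arm. The selection rule then gives $r_t\le\min\{R,\,2\epsilon_1(t,x_t)+2\epsilon_2(t,x_t)\}$.

\emph{Step 2: the lower-order term.} If $t\notin\G$, then $4\kappa\gamma^2\|x_t\|^2_{V_t^{-1}}>1$. By Lemma~\ref{lem:pot}, there are $O(\kappa\gamma^2d\log T)$ such rounds. Next,
\[
H_t\succeq e^{-3}\kappa^{-1}\,I\otimes\Big(\lambda I+\sum_{s\in\G,\,s<t}x_sx_s^\top\Big),
\]
so the same lemma gives $\sum_{t\in\G}\min\{R,\epsilon_2(t,x_t)\}=O(R\kappa\gamma^2d\log T)$. These two bounds cover all rounds outside $\G'$, and the terms $\epsilon_2$ on $\G'$.

\emph{Step 3: the leading term.} Let $s\in\G'$. Then $\|\Delta_\tau x_s\|\le1$ for the estimate used in round $s$, by \eqref{eq:bonus}, and for every later estimate, by \eqref{eq:logit}. Lemma~\ref{lem:soft}(a) gives $H_t\succeq e^{-5}W_t$, where $W_t=\lambda I+\sum_{s\in\G',\,s<t}J_s$. Since $A\rho\rho^\top A\preceq R^2A$ whenever $0\preceq A\preceq I$, each $t\in\G'$ satisfies
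\[
\epsilon_1(t,x_t)^2\le2R^2\gamma^2\tr\big(H_t^{-1}(A(x_t,\hth_\tau)\otimes x_tx_t^\top)\big)\le2e^7R^2\gamma^2\tr(W_t^{-1}J_t).
\]
Cauchy--Schwarz and Lemma~\ref{lem:pot} give $\sum_{t\in\G'}\min\{R,\epsilon_1(t,x_t)\}=O(R\gamma\sqrt{KdT\log T})$.
\end{proof}

\begin{remark}\label{rem:conv}
The pseudocode of MGS differs from their analysis in two ways. Neither affects the leading term.

First, it does not constrain the estimate. Apply Lemma~\ref{lem:mle}(a) on the ball of radius $S+50$, with the corresponding constant $\Gamma'$. Since $b\ge0$, the minimizer over that ball has $\|\hth_\tau\|^2\le S^2+4\Gamma'/\lambda\le S^2+84\sqrt S<(S+50)^2$. By convexity it is the unconstrained minimizer. On this ball, $\kappa$ grows by at most a constant factor (Lemma~\ref{lem:soft}(a)), and for large $C$ the second bound in \eqref{eq:logit} becomes $m_s+50$. The proof then applies with larger absolute constants.

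Second, it evaluates every $m_s$ with the current $V_\tau$. Define $\G$ by the value of $m_t$ in round $t$; later values are no larger. Only the count of rounds outside $\G$ changes. It grows by at most a factor $2\kappa e^{5S}$, because $I\otimes V_t\preceq\kappa e^{5S}H_t\preceq2\kappa e^{5S}H_\tau\preceq2\kappa e^{5S}I\otimes V_\tau$.
\end{remark}

\subsection{The Number of Switches}

\begin{proposition}\label{prop:switch}
Modify \texttt{RS-MNL} as follows. Define $m_t$ in round $t$ with $V_\tau$ in place of $V_{t+1}$, never recompute a past summand of $H_t$, and switch when $\det H_t\det V_t>2\det H_\tau\det V_\tau$. Then there are at most $(K+1)d\log_2(1+T/\lambda)$ switches, and Theorem~\ref{thm:rsfull} still holds.
\end{proposition}
\begin{proof}
Both matrices are now nondecreasing, and the product of their determinants grows by at most a factor $(1+T/\lambda)^{(K+1)d}$ in total. This gives the count. Between switches, $H_t\preceq2H_\tau$ and $V_t\preceq2V_\tau$.

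In Step~1, summand $s$ now uses the estimate $\hth_\sigma$ that was in force in round $s$. The first bound in \eqref{eq:logit}, applied at $\sigma$ and at $\tau$, gives $\|(\hth_\sigma-\theta)x_s\|\le m_s$ for every $\theta\in[\ts,\hth_\tau]$. So the comparison with $8b(x_s,\hth_\tau)$ still holds. In Step~2, the bound on the number of rounds outside $\G$ doubles. The rest is unchanged.
\end{proof}

\section{General Lemmas and Results}

\begin{lemma}\label{lem:soft}
Let $x$ be an arm, $\theta\in\R^{Kd}$ and $u=(\theta-\ts)x$.
\begin{enumerate}
\item[(a)] $A(x,\theta)\preceq I$, and $A(x,\theta)\preceq e^{2\|(\theta-\theta')x\|}A(x,\theta')$ for every $\theta'$.
\item[(b)] There are $\theta',\theta''$ on the segment $[\ts,\theta]$ such that
\[
b(x,\theta)=\tfrac18\|u\|^2_{A(x,\theta')},\qquad|f(x,\theta)-f(x,\ts)|\le R\|u\|_{A(x,\theta'')}.
\]
In particular, $\|u\|^2\le8\kappa\,b(x,\theta)$ if $\theta\in\Theta$.
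\item[(c)] $|f(x,\theta)-f(x,\ts)|\le|\rho^\top A(x,\theta)u|+\frac12R\|u\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) With $v_0=0$, the form $v^\top Av$ is a variance: $v^\top Av=\min_c\sum_{i=0}^Kz_i(v_i-c)^2$. Taking $c=0$ gives the first claim. The second follows from $z_i(x,\theta)\le e^{2\|(\theta-\theta')x\|}z_i(x,\theta')$.

(b) Let $\phi(a)=\psi(\ts x+au)$. By \eqref{eq:b} and Taylor's theorem, $b=\frac12(\phi(0)+\phi(1))-\phi(\frac12)=\frac18\phi''(a)$ for some $a\in[0,1]$. By the mean value theorem, $f(x,\theta)-f(x,\ts)=\rho^\top A(x,\theta'')u$. Apply Cauchy--Schwarz and (a).

(c) Along the segment, the second derivative of $f$ is $\sum_{i=0}^Kz_i(\rho_i-f)(u_i-z^\top u)^2$, where $\rho_0=u_0=0$. Its absolute value is at most $R\,u^\top Au\le R\|u\|^2$. Expand at $\theta$.
\end{proof}

\begin{lemma}\label{lem:mle}
For any algorithm, each of the following holds with probability at least $1-\delta/3$, simultaneously for all $t\le T$ and $\theta\in\Theta$:
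\begin{enumerate}
\item[(a)] $\sum_{s<t}b(x_s,\theta)\le\frac12\big(\loss_t(\theta)-\loss_t(\ts)\big)+\Gamma$;
\item[(b)] $\sum_{s<t}\E_s\big[1-e^{-b(x_s,\theta)}\big]\le\frac12\big(\loss_t(\theta)-\loss_t(\ts)\big)+\Gamma$, with $\theta$ held fixed inside $\E_s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\theta$ and let $\xi_s=\sqrt{z_{y_s}(x_s,\theta)/z_{y_s}(x_s,\ts)}$. Given the past and $x_s$, its mean is $e^{-b(x_s,\theta)}$. Hence also $\E_s\xi_s\le\exp(-\E_s[1-e^{-b(x_s,\theta)}])$. Let $Z_t(\theta)$ be either left-hand side minus $\frac12(\loss_t(\theta)-\loss_t(\ts))$. In both cases $e^{Z_t(\theta)}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $a$ with probability at most $1/a$.

Take a union bound over a $(1/T)$-net of $\Theta$ with at most $(3ST)^{Kd}$ points. With probability at least $1-\delta/3$, we get $Z_t\le Kd\log(3ST)+\log(3/\delta)$ on the net, for all $t$. Since $\|\nabla\psi\|\le1$, the functions $b$, $1-e^{-b}$ and $\frac12\log z_i$ are $1$-Lipschitz in $\theta$. So leaving the net adds at most $2$, and the total is at most $\Gamma$.
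\end{proof}

\begin{lemma}\label{lem:pot}
Let $0\preceq J_t\preceq I$ be $n\times n$ matrices and $W_t=\lambda I+\sum_{s<t}J_s$. Then
\[
\sum_{t\le T}\min\{1,\tr(W_t^{-1}J_t)\}\le2n\log(1+T/\lambda).
\]
\end{lemma}
\begin{proof}
We have $\min\{1,a\}\le2\log(1+a)$ for $a\ge0$, and $1+\tr(W_t^{-1}J_t)\le\det W_{t+1}/\det W_t$. The logarithms telescope, and $W_{T+1}\preceq(\lambda+T)I$.
\end{proof}

\end{document}
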